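\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]

\title{On residual expansions from two blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Residual Expansion Theorem of Dherin and Munn writes a residual network as a series in the scale $\lambda$ of its branches, with ensembles of shallow models as coefficients. Existing derivations follow the hidden state through the whole network, by induction on the depth or by repeated substitution into the unrolled recursion. We give a proof in which the only network ever expanded has two blocks. Once every block has its own scale, a Taylor coefficient depends only on the blocks that occur in its monomial, and a monomial of degree two involves at most two blocks. The same observation describes the ensembles of every order and gives their sizes.
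\end{abstract}

\section{Introduction}

Residual networks \citep{he2016deep} are often pictured as ensembles of shallower networks, following the lesion experiments of \citet{veit2016residual}. \citet{dherin2025depth} express this picture as a formula. They multiply every residual branch by a scalar $\lambda$ and expand the output in powers of $\lambda$. Their Residual Expansion Theorem finds one model per block at first order, and one model per pair of blocks at second order.

In this work, we derive that formula without computing the hidden states of a deep network. The shared scale is what makes such a computation seem necessary, since it merges the contributions of all pairs of blocks into one coefficient. With a separate scale $t_i$ for each block, the pair $i<j$ has its own monomial $t_it_j$. Its coefficient can be found with all other scales set to zero, that is, with all other blocks deleted. The earlier proofs are already short, and what we remove from them is the calculation at depth $n$.

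Our contributions are as follows:
\begin{itemize}
\item We prove the Residual Expansion Theorem from a one-line expansion of a two-block network; see Theorem \ref{theorem:expansion}.
\item We count the members of the ensembles at every order; see Section \ref{section:size}.
\item We check that our argument needs no more regularity than the earlier ones, and we explain in which sense the infinite sum holds; see Section \ref{section:regularity}.
\end{itemize}

\section{Related work}

\paragraph{Expansion by Induction.} The proof in \citep{dherin2025depth} assumes the formula for $n-1$ blocks, feeds it to the last branch, expands again, and merges the resulting sums. The same induction is used for gradient steps in \citep[Appendix C]{dherin2025order}. Earlier, \citet{lu2020mean} obtained the second-order formula for a mean-field residual network by formally iterating a Taylor expansion through the layers.

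\paragraph{Expansion by Unrolling.} The shortest earlier derivation we know is that of \citet[Section 5.1]{nichol2018first}; see also \citep[Section 2.2]{smith2021origin}. It is written for gradient steps but applies equally to residual blocks. One unrolls the hidden states as $z_j=z+\lambda\sum_{i\le j}F_i(z_{i-1})$ and uses $z_{j-1}-z=\mathcal O(\lambda)$ to expand $F_j(z_{j-1})$ around $z$. One then inserts the unrolled sum into the linear term, makes a second approximation $F_i(z_{i-1})=F_i(z)+\mathcal O(\lambda)$ inside that sum, and adds over $j$. In our proof a branch is expanded only at the displacement $t_iF_i(z)$, which is known exactly, so both the insertion and the second approximation disappear.

\paragraph{Gates and Cluster Expansions.} The ingredients of our argument are known. One scalar per branch is the parametrization of SkipInit \citep{de2020batch}, and deleting blocks is the experiment of \citep{veit2016residual}. Computing a series coefficient on the subsystem formed by the couplings it contains is the starting point of linked-cluster expansions in statistical physics \citep{gelfand1990perturbation,tang2013short}, and we borrow that idea. The closest use of gates that we know is by \citet{yan2026route}, who decompose a gated residual network by M\"obius inversion. Their Proposition 2.3 bounds each $k$-block interaction by $\mathcal O(\lambda^k)$, using estimates on gate derivatives proved by induction over the blocks. We use the gates to identify the coefficients themselves.

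\paragraph{Higher-Order Expansions.} A residual tower is a composition of Euler steps, so its higher-order terms are combinations of the elementary differentials of Butcher's theory \citep[Chapter III]{hairer2006geometric}. We claim no novelty for their form. A different decomposition into paths, aimed at interpretability, is given by \citet{chen2024jet}. No result cited in this section is used in our proofs.

\section{The residual expansion theorem}

We keep the architecture and notation of \citep{dherin2025depth}. The network is
\begin{equation}\label{equation:network}
f(x)=D_\eta\circ R_\theta\circ E_\xi(x),
\end{equation}
where
\begin{itemize}
\item the \emph{encoder} $E_\xi:\mathbb R^{d_{in}}\to\mathbb R^{d_e}$ is any map;
\item the \emph{residual tower} is $R_\theta=(1+\lambda F_n)\circ\cdots\circ(1+\lambda F_1)$, with branches $F_i:\mathbb R^{d_e}\to\mathbb R^{d_e}$ and blocks $(1+\lambda F_i)(z)=z+\lambda F_i(z)$;
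\item the \emph{decoder} $D_\eta(z)=W_\eta z+b_\eta$ is affine.
\end{itemize}

The original statement leaves the regularity of the branches implicit. Since it involves a series of infinite order, we take the branches to be smooth near the input $z$ of the tower. Section \ref{section:remainder} relaxes this for the second-order formula. Throughout, the depth, the branches and the input are fixed, and $\mathcal O(\cdot)$ refers to scales tending to zero. We use only Taylor's theorem and the fact that compositions of smooth (or real analytic) maps are smooth (or real analytic).

\begin{theorem}[The Residual Expansion Theorem \citep{dherin2025depth}]
\label{theorem:expansion}
The tower of the network in Equation \ref{equation:network} satisfies
\begin{equation}\label{equation:tower}
R_\theta(z)=z+\lambda\sum_{i=1}^nF_i(z)+\lambda^2\sum_{1\le i<j\le n}F_j'(z)F_i(z)+\mathcal O(\lambda^3).
\end{equation}
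With $z=E_\xi(x)$, the network expands into an infinite series of ensembles
\begin{equation}\label{equation:ensembles}
f(x)=\underbrace{D_\eta(z)}_{M_0(x)}
+\lambda\underbrace{\sum_{i=1}^nW_\eta F_i(z)}_{M_1(x)}
+\lambda^2\underbrace{\sum_{1\le i<j\le n}W_\eta F_j'(z)F_i(z)}_{M_2(x)}
+\sum_{k\ge3}\lambda^kM_k(x),
\end{equation}
in the sense that truncation after any order $K$ leaves an error $\mathcal O(\lambda^{K+1})$. If the branches are real analytic near $z$, the series converges to $f(x)$ for all small $\lambda$. Finally, for an affine encoder $E_\xi(x)=W_\xi x+b_\xi$, we have $M_0(x)=W_0x+b_0$, where $W_0=W_\eta W_\xi$ and $b_0=W_\eta b_\xi+b_\eta$.
\end{theorem}

\begin{proof}
Give each block its own scale:
\[
G(t)=(1+t_nF_n)\circ\cdots\circ(1+t_1F_1)(z),
\qquad\text{so that}\qquad R_\theta(z)=G(\lambda,\dots,\lambda).
\]
The map $G$ is smooth near $t=0$, and analytic there if the branches are. Let $\sum_\alpha c_\alpha t^\alpha$ be its Taylor series. The coefficient of a monomial does not change when the variables absent from it are set to zero, and setting a variable to zero deletes its block. Hence every coefficient of degree at most two can be read from a tower of two blocks $i<j$:
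\begin{equation}\label{equation:two_blocks}
z+t_iF_i(z)+t_jF_j\big(z+t_iF_i(z)\big)
=z+t_iF_i(z)+t_jF_j(z)+t_it_jF_j'(z)F_i(z)+\mathcal O(\|t\|^3).
\end{equation}
(If $n=1$, only the first two terms occur.) Taking each monomial once and setting every scale to $\lambda$ gives Equation \ref{equation:tower}.

Applying the affine map $D_\eta$ to the whole series gives Equation \ref{equation:ensembles}, with $M_k(x)=\sum_{|\alpha|=k}W_\eta c_\alpha$ for $k\ge1$. For an affine encoder, $M_0(x)=W_\eta(W_\xi x+b_\xi)+b_\eta=W_0x+b_0$.
\end{proof}

\subsection{Interpretation and the Size of the Ensembles}
\label{section:size}

\paragraph{Shallow Members.} The proof shows why the ensembles consist of shallow models at every order. The members $W_\eta c_\alpha$ of $M_k$ are indexed by the monomials of degree $k$. Each is determined by the subnetwork of the at most $k$ blocks that occur in its monomial. Inserting a block anywhere in the tower therefore adds new members and leaves the existing ones unchanged.

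\paragraph{Combinatorial Growth.} In \citep{dherin2025depth} the ensembles are described as increasingly large, and they are computed up to order two. Counting monomials makes this description precise at all orders.

\begin{corollary}\label{corollary:size}
For $k\ge2$, the ensemble $M_k$ has at most $\binom{n+k-2}{k}$ nonzero members. There is a network with $n$ blocks that attains this number for every $k\ge 2$.
\end{corollary}

\begin{proof}
Let $t_j$ be the variable of largest index in $t^\alpha$. Once the blocks after $j$ are deleted, $G$ is affine in $t_j$, so $c_\alpha=0$ unless $\alpha_j=1$. This leaves the monomials $t_{i_1}\cdots t_{i_k}$ with $i_1\le\dots\le i_{k-1}<i_k$. Lowering $i_k$ by one puts them in bijection with the multisets of size $k$ in $\{1,\dots,n-1\}$, of which there are $\binom{n+k-2}{k}$.

For equality, work in dimension one with $z=0$, $W_\eta=1$ and all $F_i=\exp$. The hidden states satisfy $z_0=0$ and $z_j=z_{j-1}+t_je^{z_{j-1}}$, so their Taylor coefficients are nonnegative. The linear part of $z_{j-1}$ is $t_1+\dots+t_{j-1}$. Thus every monomial in $t_1,\dots,t_{j-1}$ has a positive coefficient in $e^{z_{j-1}}$, and its product with $t_j$ has a positive coefficient in $G=z_n$.
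\end{proof}

The sizes are therefore $1,\ n,\ \binom n2,\ \binom{n+1}3,\dots$. For $k\ge2$, passing from order $k$ to order $k+1$ multiplies the size by $(n+k-1)/(k+1)$, so the whole sequence is strictly increasing when $n\ge4$. The size at order $k$ is also at least $\binom nk$, the lower bound stated in \citep[Section 3.1]{dherin2025depth}.

\section{The impact of regularity}
\label{section:regularity}

We now check that our reading of the implicit hypotheses loses nothing from the original theorem. All examples below have $d_e=1$, $n=2$, $z=0$ and $F_1\equiv1$, so that
\[
R_\theta(0)=\lambda+\lambda F_2(\lambda).
\]

\subsection{The impact of regularity on the remainder}
\label{section:remainder}

To reach Equation \ref{equation:tower}, the proofs by induction and by unrolling both use the estimate
\begin{equation}\label{equation:weak}
F_i(z+h)=F_i(z)+F_i'(z)h+\mathcal O(\|h\|^2).
\end{equation}
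Our proof of Equation \ref{equation:tower} also works under this condition alone. Equation \ref{equation:two_blocks} follows from it directly. Beyond that, we only need $G$ to agree with some polynomial of degree at most two up to $\mathcal O(\|t\|^3)$, because such a polynomial is unique and hence compatible with setting variables to zero.

To see that it exists, write $G(t)=z+\sum_jt_jH_j(t)$, where $H_j(t)$ is the output of branch $j$. Being affine up to a quadratic error at the base point is preserved by sums, products and compositions. So each $H_j$ is affine up to $\mathcal O(\|t\|^2)$, and $G$ has the required form.

Continuous differentiability alone would not suffice. For $F_2(y)=|y|^{3/2}$, the remainder in Equation \ref{equation:tower} is $\lambda|\lambda|^{3/2}$, which is not $\mathcal O(\lambda^3)$.

\subsection{The impact of regularity on convergence}

Neither condition in our convergence statement can be dropped. For the smooth branch $F_2(y)=e^{-1/y^2}$, with $F_2(0)=0$, the series of $R_\theta(0)$ is just $\lambda$, and it differs from $R_\theta(0)$ at every $\lambda\ne0$. For the analytic branch $F_2(y)=1/(1+y^2)$, the series diverges when $|\lambda|\ge1$. No proof can therefore make Equation \ref{equation:ensembles} a convergent identity for all smooth branches, or for all $\lambda$.

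A branch built from affine layers and ReLUs is affine near any point where none of its pre-activations vanishes. When this holds at $z$ for every branch, the analytic case of Theorem \ref{theorem:expansion} applies.

\section{Conclusion}

We have proved the Residual Expansion Theorem by giving each block its own scale and expanding a network of two blocks. The depth enters the formula only through the list of monomials, which accounts both for the shallowness of the ensemble members and for their number. Like the original theorem, our result concerns small $\lambda$ at fixed depth. Using the expansion at $\lambda=1/\sqrt n$ as $n$ grows would require estimates that are uniform in the depth, which we have not pursued here.

\end{document}
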